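\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exple}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{When Can Stepsizes Replace Lipschitz Continuity\\ in Stochastic Weakly Convex Optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when stepsizes alone can make stochastic subgradient methods converge on coercive weakly convex problems of unknown growth. Let $\rho(r)$ bound the negative curvature of the losses outside the ball of radius $r$, and let the sampled Lipschitz constant have variance at most $\Phi(m)$ wherever its mean is $m$. A method that converges on all such problems exists if and only if $\int_0^\infty r\rho(r)\,dr<\infty$ or $\Phi(m)=\mathcal O(1+m^2)$. One parameter-free rule handles both cases, with almost sure rate $o(\log k/\sqrt k)$. In every other case, each method fails on some two-dimensional problem with probability arbitrarily close to one. The impossibility covers clipping, reference samples, proximal point steps, momentum and Adam, and it allows the method to inspect the sampled losses in full. Restarts restore convergence.
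\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\quad f(x):=\E_\xi[f(x,\xi)],
\end{equation}
where every loss $f(\cdot,\xi)$ is weakly convex and $f$ is coercive. For Lipschitz losses, the stochastic subgradient method and its model-based relatives are well understood \cite{DD}. Many losses are not Lipschitz. On them, one long step can reach a region of much larger subgradients and start a divergence.

With exact subgradients, normalizing the step cures this, however fast the subgradients grow \cite{LZZS}. Gao and Deng \cite{GD} asked whether stochastic methods can also cope with arbitrary growth, and gave two stepsize rules that converge almost surely. The first must be told a bound on the growth. The second estimates the local Lipschitz constant from an independent \emph{reference sample}. It needs no growth bound, but assumes that the sampled Lipschitz constant has uniformly bounded variance, a condition they call reference Lipschitz continuity. This condition can fail for an average of two functions.

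Their question therefore remains open in its basic form. Is there a stepsize rule that converges on every coercive weakly convex problem with locally bounded noise? If there is none, what exactly has to be assumed? The divergence of a particular algorithm does not settle this. A better rule might move more slowly, draw more reference samples, discard suspicious samples, or examine each sampled loss on the whole space before moving.

\subsection{Contributions}

We describe a class of problems $\mathcal P(\rho,\Phi)$ by two functions. The losses are $\rho(r)$-weakly convex outside the ball of radius $r$. The variance of the sampled Lipschitz constant is at most $\Phi$ of its mean. The growth is unrestricted. Constant $\rho$ and constant $\Phi$ give the setting of reference Lipschitz continuity, $\rho\equiv0$ gives convex losses, and $\Phi\equiv\infty$ removes the variance condition. A \emph{stepsize method} (Definition~\ref{def:method}) moves against sampled subgradients with bounded, but otherwise arbitrary, nonnegative weights.

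\begin{thm}\label{thm:main}
Some stepsize method almost surely has a stationary cluster point on every problem in $\mathcal P(\rho,\Phi)$ if and only if
\begin{equation}\label{eq:crit}
\int_0^\infty r\rho(r)\,dr<\infty\qquad\text{or}\qquad \sup_{m\ge0}\frac{\Phi(m)}{1+m^2}<\infty .
\end{equation}
\end{thm}

We prove both directions in a stronger form.
\begin{enumerate}[leftmargin=*,label=\arabic*)]
\item If \eqref{eq:crit} fails, no method can guarantee any fixed positive probability of success (Theorem~\ref{thm:lower}). This holds in $\R^2$, with losses that are each nonnegative, coercive and Lipschitz. Any method that works on finite sums can be driven to $f(x^k)\to\infty$ (Theorem~\ref{thm:div}). So the answer to the basic question is no. The same obstruction applies to momentum and adaptive gradient methods, the extensions proposed in \cite{GD}.
\item If \eqref{eq:crit} holds, one explicit rule converges almost surely at rate $o(\log k/\sqrt k)$ (Theorem~\ref{thm:upper}). It knows neither $\rho$, $\Phi$, nor which condition holds. It covers all convex losses and all finite sums. Thus reference Lipschitz continuity can be relaxed from bounded variance to bounded relative variance, and no further.
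\end{enumerate}
The classical device of restarting from the initial point removes the need for \eqref{eq:crit} (Theorem~\ref{thm:restart}). Restarts are therefore strictly more powerful than stepsize control.

\paragraph{Other related works}
Stochastic approximation has two traditional remedies for instability. One rescales the steps, by an independent sample \cite{And} or by a function built from known growth bounds \cite{Kam}. The other returns to a fixed set whenever the iterates leave an expanding region \cite{CZ,AMP}. For convex problems beyond Lipschitz continuity there are results on subgradient steps \cite{Gri,Kov}, proximal point steps \cite{AD} and clipping \cite{MJ}. Rates under prescribed growth of the subgradients or the noise appear in \cite{ZZZ,AMW,FKUH,Wu}, and \cite{FKUH} proves a complexity lower bound for quadratically growing variance. We know of no earlier result that excludes convergence for all adaptive stepsizes or characterizes when it is possible.

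Our lower bound hides information in rare samples. This idea goes back to Bahadur and Savage \cite{BS} and is used for parameter-free optimization in \cite{CH}. Building the distribution in stages against a given algorithm follows slow-rate constructions in statistics \cite{Dev} and movable-marker arguments in computability theory \cite{Soa}. The new ingredient is a geometry in which such samples make a method climb without bound, irreversibly, while every loss stays weakly convex.

\section{Preliminaries}

\paragraph{Notations}
Norms are Euclidean. A function is $\tau$-weakly convex if adding $\frac\tau2\|\cdot\|^2$ makes it convex. For finite weakly convex functions, the Fr\'echet subdifferential $\partial$ obeys the sum and maximum rules of convex analysis. A point $x$ is stationary if $0\in\partial f(x)$. We write
\[
\Lip(x,\xi):=\max\{\|g\|:g\in\partial f(x,\xi)\}.
\]

\paragraph{Assumptions}
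Let $\rho:\R_+\to\R_+$ be nonincreasing and $\Phi:\R_+\to[0,\infty]$ nondecreasing. The class $\mathcal P(\rho,\Phi)$ consists of the problems \eqref{eq:prob}, in any dimension, with finite, jointly measurable losses that satisfy the following.
\begin{enumerate}[leftmargin=35pt,label=\textbf{A\arabic*:},ref=\textbf{A\arabic*}]
\item $\E|f(0,\xi)|<\infty$, and $\E\sup_{\|x\|\le r}\Lip(x,\xi)^2<\infty$ for every $r$.\label{A1}
\item $f(x)\to\infty$ as $\|x\|\to\infty$.\label{A2}
\item For every $r\ge0$ and $\xi$, the loss $f(\cdot,\xi)$ is $\rho(r)$-weakly convex on each segment in $\{\|x\|\ge r\}$.\label{A3}
\item $\Var[\Lip(x,\xi)]\le\Phi(\E[\Lip(x,\xi)])$ for every $x$.\label{A4}
\end{enumerate}

\paragraph{Envelope smoothing}
Fix $\tau>0$ with $\tau\ge\rho(0)$. Let $F(x):=\min_z\{f(z)+\tau\|z-x\|^2\}$ be the Moreau envelope and $\hat x$ the minimizer. The gradient $\nabla F(x)=2\tau(x-\hat x)$ is Lipschitz, belongs to $\partial f(\hat x)$, and vanishes exactly at the stationary points of $f$ \cite{DD}. By \ref{A2}, $F$ is coercive and $F\ge\inf f$.

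\paragraph{Stepsize methods}
An impossibility result should allow the algorithm as much freedom as possible, so we use a broad definition.

\begin{definition}\label{def:method}
A \emph{stepsize method} draws an almost surely finite number of i.i.d.\ samples in each iteration and observes the sampled losses as functions. Its choices are measurable functions of these observations and of private randomness. Its iterates satisfy
\[
x^{k+1}=x^k-\sum_{i\le k}P_{k,i}\,g^i,\qquad
g^k\in\operatorname{conv}\bigcup\big\{\partial f(z,\xi):z\in[x^k,x^{k+1}],\ \xi\text{ drawn so far}\big\}.
\]
Here the $P_{k,i}$ are nonnegative diagonal matrices with $|P_{k,i}g^i|\le\beta_{k,i}(1+|g^i|)$ in each coordinate. For some constant $\Lambda>0$, the weights obey $\sum_{i\le s}\sum_{k\ge s}\beta_{k,i}\le\Lambda$ for every $s$.
\end{definition}

\begin{exple}
Every iteration $x^{k+1}=x^k-g^k/\gamma_k$ with $\gamma_k\ge1/\Lambda$ qualifies, even if $\gamma_k$ depends on the current sample. This includes the subgradient, truncated and proximal point models, clipping, capped line searches, and minibatches with arbitrary nonnegative weights. Normalized and sign steps of bounded length qualify too. So do AdaGrad, momentum and Adam with bounded learning rates, a fixed momentum parameter $\beta<1$ and the usual positive offset in the denominator: take $\beta_{k,i}$ proportional to $\beta^{k-i}$.
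\end{exple}

\paragraph{Structure of the paper}
Section~\ref{sec:upper} gives the rule that works under \eqref{eq:crit}, and Section~\ref{sec:lower} shows that no method works otherwise. Together they prove Theorem~\ref{thm:main}. Section~\ref{sec:restart} adds restarts. All proofs are in the appendix.

\section{Weakly convex optimization under controlled noise or curvature}\label{sec:upper}

\subsection{Algorithm design}
Set $\eta_k=1/(\sqrt k\log(k+2))$, $\kappa_k=1/\sqrt{\log(k+2)}$ and $s_k=1+\|x^k\|$. In iteration $k$, let $\hat L_k$ be the average of $\Lip(x^k,\cdot)$ over $\lceil\log^2(k+2)\rceil$ fresh reference samples. Draw one more sample $\xi^k$, take $g^k\in\partial f(x^k,\xi^k)$, and put
\begin{equation}\label{eq:rule}
x^{k+1}=x^k-\frac{g^k}{\gamma_k},\qquad
\gamma_k=\max\Big\{\frac{(1+\hat L_k)s_k^3}{\eta_k},\ \frac{s_k\|g^k\|}{\kappa_k}\Big\}.
\end{equation}
The first term is a reference stepsize in the manner of \cite{And,GD}. The second clips the step at length $\kappa_k/s_k$. Since $\gamma_k\ge1$, this is a stepsize method.

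Write $\alpha_k=\eta_k/((1+\hat L_k)s_k^3)$. Let $\E_k$ condition on everything drawn before $\xi^k$, including the reference samples of iteration $k$.

\begin{lem}\label{lem:descent}
Under \ref{A1} to \ref{A3}, there is a constant $C_1$ such that
\begin{equation}\label{eq:descent}
\E_k[F(x^{k+1})]\le F(x^k)-\frac{\alpha_k}4\|\nabla F(x^k)\|^2
+C_1\frac{\eta_k^2}{\kappa_k}\cdot\frac{\E_\xi[\Lip(x^k,\xi)^2]}{(1+\hat L_k)^2}.
\end{equation}
Moreover, $\sum_k\eta_k\|\nabla F(x^k)\|^2<\infty$ almost surely on the event that $\{x^k\}$ is bounded.
\end{lem}

\subsection{Stability of the iterations}
It remains to bound the iterates. Under the variance condition, the reference samples eventually never underestimate the noise by more than a constant factor. The errors in \eqref{eq:descent} are then summable.

\begin{lem}\label{lem:noise}
If $\sup_m\Phi(m)/(1+m^2)<\infty$, the iterates \eqref{eq:rule} are almost surely bounded on every problem in $\mathcal P(\rho,\Phi)$.
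\end{lem}

Under the curvature condition, the reference samples may be uninformative. However, each loss is then convex along every ray from the origin, up to an error of at most $\int r\rho(r)\,dr$. Coercivity yields an inward drift that is already determined by the losses on one fixed sphere. Samples that matter only further out cannot undo it.

\begin{lem}\label{lem:curv}
If $\int_0^\infty r\rho(r)\,dr<\infty$, the iterates \eqref{eq:rule} are almost surely bounded on every problem in $\mathcal P(\rho,\Phi)$.
\end{lem}

\begin{thm}\label{thm:upper}
Suppose that \eqref{eq:crit} holds. On every problem in $\mathcal P(\rho,\Phi)$, almost surely, the iterates \eqref{eq:rule} are bounded, have a stationary cluster point, and satisfy
\[
\min_{k/2\le j\le k}\|\nabla F(x^j)\|^2=o\big(\log k/\sqrt k\big).
\]
\end{thm}

\begin{exple}
For an average of $N$ losses, $\E[\Lip^2]\le N(\E[\Lip])^2$. So Theorem~\ref{thm:upper} covers every coercive finite sum of weakly convex losses. The losses $\xi|e^x+e^{-x}-3|$ with $\xi$ uniform on $\{1,2\}$ form such a sum, and they violate reference Lipschitz continuity.
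\end{exple}

\section{Weakly convex optimization under arbitrary Lipschitzness}\label{sec:lower}

In this section both conditions in \eqref{eq:crit} fail. Fix a stepsize method with constant $\Lambda$.

We want to mislead the method with samples that it has not yet seen. Their contribution to $f$ must be divided by a tiny probability, so we take it convex to preserve \ref{A3}. It should also vanish on a large ball to preserve \ref{A1}. But such a function never pushes away from the origin, which seems to favor stability. We get around this with two coordinates $x=(t,y)$. A force common to all samples pushes $y$ upward against a sloping ceiling, and the slope turns it into a forward push in $t$. A rare sample lowers the ceiling, which supplies energy for a further push.

\subsection{A family of hard problems}

\paragraph{Ramps.}
Let $T_1=4$. Given $T_l$, choose $U_l>2T_l$ and set $T_{l+1}=U_l+4\Lambda$. Define
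\[
q_l(t)=\frac1{Z_l}\int_{2T_l}^{U_l}\one\{r\ge t\}\rho(3r)\,dr,\qquad
Z_l=\int_{2T_l}^{U_l}(r-T_l)\rho(3r)\,dr .
\]
As $U_l\to\infty$, we have $Z_l\to\infty$. Also $q_l(0)\to0$, because $q_l(0)\le Z_l^{-1}\int_0^K\rho(3r)\,dr+1/(K-T_l)$ for every $K>2T_l$. We take $U_l$ so large that
\begin{equation}\label{eq:U}
Z_l\ge1,\qquad q_l(0)\le 2^{-l}/(2T_l).
\end{equation}
The function $q_l$ is continuous and nonincreasing. It is constant up to $2T_l$, vanishes from $U_l$ on, and has $\int_{T_l}^\infty q_l=1$. Define a staircase $A$ by
\[
A(0)=0,\qquad A'(t)=\sum_l\min\{1,(t/T_l-1)_+\}\,q_l(t).
\]
It rises on the \emph{ramps} $(T_l,U_l)$ and is flat elsewhere.

\paragraph{Ceilings.}
For a set $S$ of positive integers, called \emph{holes}, let
\[
c_S(t)=\sum_l\int_0^tq_l-\sum_{l\in S}D_l(t),\qquad D_l(t)=\int_{T_l}^{\max\{t,T_l\}}q_l .
\]
The function $D_l$ rises from $0$ to $1$ on ramp $l$. The right derivative of $c_S$ is
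\begin{equation}\label{eq:slope}
\sum_{l\notin S}q_l(t)+\sum_{l\in S}q_l(t)\one\{t<T_l\}.
\end{equation}
So $c_S$ is concave with slopes in $(0,1/8]$. Its slope exceeds $A'$ everywhere except on the ramps indexed by holes. The key property is that $D_{l-1}\ge D_l$: \emph{moving a hole backward lowers the ceiling}.

\paragraph{Moves.}
Split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ of size at least two, and let $S^0=\{\max I_j:j\ge1\}$. The $n$th \emph{move} replaces $S^{n-1}$ by a set $S^n$ that differs from it in a single block $I_j$, with $c_{S^n}\le c_{S^{n-1}}$ and $I_j\not\subseteq S^n$. We allow a finite or infinite sequence of moves, with finitely many in each block. Let $S^\infty$ be the final set of holes.

Put $c_0=c_{S^0}$. If move $n$ is in block $j$, let $c_n$ equal $c_{S^n}$ to the right of $T_{\min I_j}$. To the left, continue it linearly with its left derivative at that point. Then $c_n$ is concave and $\min\{c_{S^{n-1}},c_n\}=c_{S^n}$.

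\paragraph{Losses.}
Define
\begin{gather*}
H(t,y)=A(t)-y+2(y-c_0(t))_+,\qquad h(t,y)=1+\max\{H(t,y),\,2|y|-t\},\\
f(x,0)=h(x),\qquad f(x,n)=h(x)+\frac{w_n}{p_n}(y-c_n(t))_+\quad(n\ge1).
\end{gather*}
Sample $n\ge1$ has probability $p_n\in(0,2^{-n}]$, and sample $0$ has the remaining probability. The term $2|y|-t$ only hides the concavity of $A$ far from the $t$-axis. Once $p_n$ is chosen, we take $w_n$ with
\begin{equation}\label{eq:w}
w_n\ge6,\qquad \frac{w_n^2}{p_n}\ge\sum_{i<n}\frac{w_i^2}{p_i},\qquad \Phi(w_n/2)\ge\frac{17w_n^2}{p_n}.
\end{equation}
This is possible because $\limsup_{m\to\infty}\Phi(m)/m^2=\infty$.

\begin{lem}\label{lem:family}
Every such problem belongs to $\mathcal P(\rho,\Phi)$. Each loss is nonnegative, coercive and Lipschitz, and $\Lip(x,\xi)$ is bounded on bounded sets uniformly in $\xi$. Every stationary point has the form $(t,c_{S^\infty}(t))$ with $T_l<t<U_l$ for some $l\in S^\infty$.
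\end{lem}

\subsection{Instability of the iterations}
Between two ramps, no sample pushes $t$ backward. Hence a method cannot return to a ramp once it has reached the next one. Write $x^k=(t_k,y_k)$ and define the \emph{progress}
\[
\pi_k=\max\{l:t_i\ge T_l\text{ for some }i\le k\},\qquad\pi_\infty=\lim_k\pi_k,
\]
where $\max\emptyset=0$.

\begin{lem}\label{lem:valve}
If $t_m\ge T_{l+1}$, then $t_k\ge U_l$ for all $k\ge m$. In particular, if the iterates have a stationary cluster point, then $\pi_\infty\in S^\infty$ and this point lies on ramp $\pi_\infty$.
\end{lem}

Sufficiently rare moves do not affect the early iterations.

\begin{lem}\label{lem:hide}
Suppose that finitely many moves have been made. For every $k$ and $\theta>0$ there is a budget $p>0$ with the following property. Any further moves of total probability at most $p$ change the law of $(x^1,\dots,x^k)$ by at most $\theta$ in total variation.
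\end{lem}

Our strategy is now simple. Whenever the method has a noticeable probability of sitting at a hole, we move that hole one step backward. Those runs can never return to it. Different moves in one block remove disjoint sets of runs, so each hole moves finitely often. It comes to rest where the method is unlikely to be.

\begin{thm}\label{thm:lower}
Suppose that \eqref{eq:crit} fails. For every stepsize method and every $\delta\in(0,1)$, there is a problem in $\mathcal P(\rho,\Phi)$ on $\R^2$, with losses as in Lemma~\ref{lem:family}, such that
\[
\Pb\big\{\{x^k\}\text{ has a stationary cluster point}\big\}\le\delta .
\]
\end{thm}

A method could fail in this sense just by refusing to move. A method that solves easy problems fails by diverging.

\begin{thm}\label{thm:div}
In the setting of Theorem~\ref{thm:lower}, suppose that the method almost surely has a stationary cluster point on every problem in $\mathcal P(\rho,\Phi)$ with finitely many losses, all Lipschitz. Then there is a problem as in Lemma~\ref{lem:family} on which, with probability at least $1-\delta$,
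\[
f(x^k)\to\infty\qquad\text{and}\qquad\limsup_k\|\nabla F(x^k)\|\ge\min\{1,\tau/2\}.
\]
\end{thm}

\begin{rem}
These theorems concern one infinite run. They do not contradict guarantees for stepsizes tuned to a horizon, since starting over with a longer horizon is a restart. They also allow the iterates to pass near stationary points on their way. The growth of the hard problem depends on the method, as it must: a known growth bound can be handled by \cite[Theorem~4.1]{GD}.
\end{rem}

\section{Weakly convex optimization with restarts}\label{sec:restart}

The hard problems exploit only the inability to go back. To confirm this, we add the expanding truncations of Chen and Zhu \cite{CZ} to \eqref{eq:rule}. Whenever $\|x^{k+1}-x^1\|$ exceeds one plus the number of earlier restarts, replace $x^{k+1}$ by $x^1$. The counter $k$ keeps running. The argument is the classical one, with $F$ as the Lyapunov function.

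\begin{thm}\label{thm:restart}
Under \ref{A1} to \ref{A3}, with any $\rho$, there are almost surely finitely many restarts, and the conclusions of Theorem~\ref{thm:upper} hold.
\end{thm}

\section{Conclusions}
On the classes $\mathcal P(\rho,\Phi)$, stepsizes can cope with unknown growth for exactly two reasons. Either the losses are nearly convex at infinity, or a few samples reveal the scale of the noise. One rule exploits both. When neither holds, the algorithm needs a way to undo its progress. Restarts provide one. Weight decay and full-matrix preconditioning also fall outside Definition~\ref{def:method}, and we leave open whether their standard forms can replace restarts.

\appendix
\section*{Appendix}
\paragraph{Structure of the appendix}
Appendices~\ref{app:upper}, \ref{app:lower} and \ref{app:restart} contain the proofs for Sections~\ref{sec:upper}, \ref{sec:lower} and \ref{sec:restart}.

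\section{Proof of results in Section~\ref{sec:upper}}\label{app:upper}

Note that $\eta_k,\kappa_k\le1$, $\kappa_k\to0$, $\kappa_k/\eta_k\to\infty$ and $\sum_k\eta_k^2/\kappa_k<\infty$. Within one iteration we drop the index $k$ and write $x^+=x^{k+1}$. Thus $1/\gamma=\min\{\alpha,\kappa/(s\|g\|)\}$.

\begin{lem}[Robbins--Siegmund \cite{RS}]\label{lem:RS}
Let $V_k,B_k,C_k$ be nonnegative and adapted to $\mathcal F_k$, with $\E[V_{k+1}\mid\mathcal F_k]\le V_k+B_k-C_k$. Almost surely on $\{\sum_kB_k<\infty\}$, $V_k$ has a finite limit and $\sum_kC_k<\infty$.
\end{lem}

\subsection{Proof of Lemma~\ref{lem:descent}}
We follow \cite{DD} and track the clipping error. Using $\hat x$ in the definition of $F(x^+)$ gives
\[
F(x^+)\le F(x)-\langle\nabla F(x),g/\gamma\rangle+\tau\alpha^2\|g\|^2 .
\]
Weak convexity and $f(x)\ge f(\hat x)+\tau\|x-\hat x\|^2$ give
\[
\E_k\langle g,x-\hat x\rangle\ge f(x)-f(\hat x)-\tfrac\tau2\|x-\hat x\|^2\ge\tfrac\tau2\|x-\hat x\|^2 .
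\]
That is, $\E_k\langle\nabla F(x),g\rangle\ge\frac14\|\nabla F(x)\|^2$. The clipping error is
\[
\|g/\gamma-\alpha g\|\le\alpha\|g\|\one\{\alpha\|g\|>\kappa/s\}\le s\alpha^2\|g\|^2/\kappa .
\]
Since $\nabla F$ is Lipschitz, $\|\nabla F(x)\|\le C_0s$ for some constant $C_0$. The two error terms total at most $(\tau+C_0s^2/\kappa)\alpha^2\E_k\|g\|^2$. This proves \eqref{eq:descent} with $C_1=\tau+C_0$.

Now average \eqref{eq:descent} over the reference samples. The last term is at most $C_1(\eta^2/\kappa)\E_\xi[\Lip(x,\xi)^2]$. By Jensen's inequality, the mean of $\alpha$ is at least $\eta/((1+\E_\xi[\Lip(x,\xi)])s^3)$. By \ref{A1}, both moments are bounded along a bounded sequence. Lemma~\ref{lem:RS} gives the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:noise}}
Let $\Phi(m)\le C(1+m^2)$. Condition on $x^k$ and let $X=1+\Lip(x^k,\xi)$. Then $\E X^2\le(1+C)(\E X)^2$. Since $X\ge0$, we have $\E e^{-uX}\le\exp(-u\E X+u^2\E X^2/2)$ for $u\ge0$. Chernoff's bound with $u=\E X/(2\E X^2)$ yields
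\[
\Pb\{1+\hat L_k\le\E X/2\}\le\exp\Big(-\frac{\log^2(k+2)}{8(1+C)}\Big).
\]
These probabilities are summable. So almost surely the last term of \eqref{eq:descent} is at most $4C_1(1+C)\eta_k^2/\kappa_k$ for all large $k$. Apply Lemma~\ref{lem:RS} to $F(x^k)-\inf f$ with the filtration of $\E_k$. It shows that $F(x^k)$ converges. As $F$ is coercive, the iterates are bounded.\qed

\subsection{Proof of Lemma~\ref{lem:curv}}
Let $J=\int_0^\infty r\rho(r)\,dr$. Choose $R\ge1$ with
\[
\nu:=\Big(\min_{\|z\|=R}f(z)-f(0)-J\Big)\big/R>0 .
\]
Put $M(\xi)=\sup_{\|z\|\le R}\Lip(z,\xi)+J+\tau$, which is integrable. In the first two steps, let $x=ru$ with $\|u\|=1$ and $r\ge R$. Then $s=1+r\le2r$.

\emph{Step 1: two bounds on $a:=\langle g,x\rangle$.}
The function $\Theta(v)=\int_v^\infty(v'-v)\rho(v')\,dv'$ is nonincreasing, takes values in $[0,J]$, and has $\Theta''=\rho$ almost everywhere. By \ref{A3}, the distributional second derivative of $v\mapsto f(vu,\xi)$ is at least $-\rho(v_0)$ on $(v_0,\infty)$ for every $v_0$. Since $\rho$ is monotone, this derivative is at least $-\rho$. So $f(vu,\xi)+\Theta(v)$ is convex on $\R_+$. Compare its subgradient $\langle g,u\rangle+\Theta'(r)$ with its chord over $[0,R]$. We get
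\begin{equation}\label{eq:a1}
a\ge r\zeta,\qquad \zeta:=\frac{f(Ru,\xi)-f(0,\xi)-J}{R},\qquad|\zeta|\le M,\qquad\E_k\zeta\ge\nu .
\end{equation}
Next, as in the analysis of normalized subgradient steps \cite{Gri}, compare $x$ with $z=g/\|g\|$. For $g'\in\partial f(z,\xi)$, weak convexity gives $\langle g-g',x-z\rangle\ge-\tau s^2$. Hence
\begin{equation}\label{eq:a2}
a\ge\|g\|-Ms^2 .
\end{equation}
This also holds if $g=0$.

\emph{Step 2: inward drift.}
Let $Q=\|x\|^2-\|x^+\|^2$. Then $Q\ge Y/\gamma$, where $Y=2a-\kappa\|g\|/s$. By \eqref{eq:a2} and then \eqref{eq:a1},
\[
Y\ge(2-\kappa/s)a-\kappa Ms\ge Y_0:=2r\zeta-2\kappa Ms,\qquad |Y_0|\le4Ms .
\]
There are three cases.
\begin{itemize}[leftmargin=*]
\item If $1/\gamma=\alpha$, then $Q\ge\alpha Y_0$.
\item If $1/\gamma<\alpha$ and $M\le\kappa/(8\eta)$, then $\|g\|>\kappa s^2/\eta\ge8Ms^2$. By \eqref{eq:a2}, $Y\ge\|g\|/2$. So $Q\ge\kappa/(2s)\ge4Ms\alpha\ge\alpha Y_0$.
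\item If $1/\gamma<\alpha$ and $M>\kappa/(8\eta)$, then $Q\ge-\alpha|Y_0|\ge\alpha Y_0-8\alpha Ms$.
\end{itemize}
Therefore
\[
\E_kQ\ge\alpha s\Big(\nu-2\kappa\,\E M-8\,\E\big[M\one\{M>\kappa/(8\eta)\}\big]\Big).
\]
The right side is nonnegative for all $k$ beyond a deterministic $k_0$.

\emph{Step 3: boundedness.}
Take a convex $C^2$ function $\varphi$ with $\varphi=0$ on $[0,R^2]$ and $\varphi'=1$ on $[R^2+1,\infty)$. Now let $x$ be arbitrary and $r=\|x\|$. The step has length at most $\min\{1/s,\eta\|g\|\}$. So $|Q|\le3$ and $|Q|\le(2r+1)\eta\|g\|$. By Taylor's theorem,
\[
\varphi(\|x^+\|^2)\le\varphi(r^2)-\varphi'(r^2)Q+\tfrac12(\sup\varphi'')\,Q^2\one\{r^2\le R^2+4\}.
\]
The factor $\varphi'(r^2)$ vanishes for $r\le R$. By Step 2 and \ref{A1}, there is a constant $C$ such that $\E_k\varphi(\|x^{k+1}\|^2)\le\varphi(\|x^k\|^2)+C\eta_k^2$ for $k\ge k_0$. By Lemma~\ref{lem:RS}, $\varphi(\|x^k\|^2)$ converges, so the iterates are bounded.\qed

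\subsection{Proof of Theorem~\ref{thm:upper}}
The three lemmas give boundedness and $\sum_k\eta_k\|\nabla F(x^k)\|^2<\infty$. The tails of this series tend to zero, while $\sum_{k/2\le j\le k}\eta_j$ is of order $\sqrt k/\log k$. This proves the rate. Along a convergent subsequence $\nabla F(x^k)\to0$, and its limit is stationary.\qed

\section{Proof of results in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:family}}
\emph{Local finiteness.}
Let move $n$ be in block $j$, and put $T=T_{\min I_j}\ge j$. Each earlier block contains an index that is not a hole, so $c_n(T)\ge j-1$. To the left of $T$, the slope of $c_n$ is $\sum_{l\ge\min I_j}q_l(0)\le1/(2T)$. Hence $c_n(t)\ge j-2$ for $|t|\le T$, and $f(\cdot,n)=h$ on $\{\|x\|<j-2\}$. So on any ball, only finitely many losses differ from $h$.

We have $0\le A'\le1/8$. Thus $h$ is $3$-Lipschitz, and each $(y-c_n(t))_+$ is $2$-Lipschitz. This proves \ref{A1} and the claims on Lipschitz constants. It also shows that
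\[
f=h+\sum_{n\ge1}w_n(y-c_n(t))_+
\]
is a locally finite sum. Likewise $c:=c_{S^\infty}=\min_{n\ge0}c_n$, and the minimum is attained.

\emph{Coercivity.}
Write $H=(A-c_0)+|y-c_0|$. For $t\le0$, $A-c_0$ is a positive multiple of $|t|$. For $t\ge0$, \eqref{eq:U} gives
\[
A(t)-c_0(t)\ge-\sum_l2T_lq_l(0)+\sum_{l\in S^0}D_l(t)\ge-1+\sum_{l\in S^0}D_l(t),
\]
which tends to infinity with $t$. So $h$ is nonnegative and coercive. The same follows for every loss and for $f$.

\emph{Curvature.}
The functions $(y-c_n(t))_+$ are convex, so it is enough to check \ref{A3} for $h$. Convexity on a segment is a local property, so fix $x$ with $\|x\|\ge r$.

If $t<2T_1$, then $A$, and hence $h$, is convex near $x$. If $t\ge2T_1$ and $|y|>2t$, then $H\le t/8+|y|<2|y|-t$, and again $h$ is convex near $x$. Otherwise $r\le\sqrt5\,t<3t$. Since $Z_l\ge1$, we have $A''(v)\ge-\rho(3v)\ge-\rho(r)$ for almost all $v$ near $t$. So $h+\frac{\rho(r)}2\|\cdot\|^2$ is a maximum of convex functions near $x$.

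\emph{Variance.}
If $y<c_n(t)$ for all $n\ge1$, all losses have the same subdifferential at $x$, and the variance is zero. Otherwise let $n$ be the largest index with $y\ge c_n(t)$. Then $\Lip(x,n)\ge w_n/p_n-3$, so $\E[\Lip(x,\xi)]\ge w_n/2$. By \eqref{eq:w},
\[
\E[\Lip(x,\xi)^2]\le18+8\sum_{i\le n}\frac{w_i^2}{p_i}\le\frac{17w_n^2}{p_n}\le\Phi(w_n/2)\le\Phi(\E[\Lip(x,\xi)]).
\]
This proves \ref{A4}.

\emph{Stationary points.}
Every subgradient of $f$ at $(t,y)$ has the form
\begin{equation}\label{eq:sub}
\theta\,(A'(t),-1)+(1-\theta)(-1,2e)+\sum_{n\ge0}\mu_n(-v_n,1).
\end{equation}
Here $\theta\in[0,1]$ is the weight of $H$ in the maximum, $e\in\partial|y|$, and $v_n>0$ is a supergradient of $c_n$ at $t$. The multiplier $\mu_n\ge0$ vanishes if $y<c_n(t)$. If $y>c_n(t)$, it equals $w_n$ for $n\ge1$ and $2\theta$ for $n=0$.

Suppose that \eqref{eq:sub} is zero. If $A'(t)=0$, the first coordinate forces $\theta=1$ and all $\mu_n=0$. The second coordinate is then $-1$, a contradiction. So $T_l<t<U_l$ for some $l$, and $0<c(t)\le c_0(t)\le t/8$.

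The second coordinate of \eqref{eq:sub} is negative if $y<0$ and positive if $y>c_0(t)$. So $0\le y\le c_0(t)$. There $H\ge-t/8>2|y|-t$, and hence $\theta=1$. The second coordinate now gives $\sum_n\mu_n=1$. This sum is $0$ if $y<c(t)$ and at least $2$ if $y>c(t)$. Therefore $y=c(t)$.

Each $c_n$ with $\mu_n>0$ lies above $c$ and touches it at $t$, so $v_n$ is a supergradient of $c$. By the first coordinate, so is $A'(t)=\sum_n\mu_nv_n$. If $l\notin S^\infty$, then \eqref{eq:slope} shows that every supergradient of $c$ at $t$ is at least $q_l(t)+q_{l+1}(0)>A'(t)$. Hence $l\in S^\infty$.\qed

\subsection{Proof of Lemma~\ref{lem:valve}}
As in \eqref{eq:sub}, the first coordinate of any subgradient of any loss at $(t,y)$ is at most $A'(t)$. It is thus at most $1$ everywhere, and at most $0$ when $t\in[U_l,T_{l+1}]$.

Suppose that $k\ge m$ is the first index with $t_{k+1}<U_l$. Let $s\in[m,k]$ be the last index with $t_s\ge T_{l+1}$. For $s<i<k$, both $t_i$ and $t_{i+1}$ lie in $[U_l,T_{l+1}]$. So the first coordinate of $P_{n,i}g^i$ is nonpositive for all $n\ge i$. For every other $i$, it is at most $2\beta_{n,i}$. Summing the updates $n=s,\dots,k$ gives
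\[
t_s-t_{k+1}\le2\sum_{i\le s}\sum_{n\ge s}\beta_{n,i}+2\beta_{k,k}\le4\Lambda=T_{l+1}-U_l ,
\]
a contradiction.

By Lemma~\ref{lem:family}, a stationary cluster point has $T_l<t<U_l$ with $l\in S^\infty$. The iterates then reach $T_l$. By the first part, they never reach $T_{l+1}$. So $\pi_\infty=l$.\qed

\subsection{Proof of Lemma~\ref{lem:hide}}
On the current problem, choose $b$ such that with probability at least $1-\theta/2$ the method produces $x^1,\dots,x^k$ from at most $b$ samples. Set $p=\theta/(2b)$. Further moves leave the existing losses unchanged and transfer probability at most $p$ away from sample $0$. So we can couple the two sample sequences to agree in their first $b$ terms with probability at least $1-\theta/2$. With the same private randomness, the two runs then agree up to $x^k$ with probability at least $1-\theta$.\qed

\medskip
Below we impose infinitely many such budgets, one after another. To respect all of them, we give move $n$ a probability $p_n$ of at most $2^{-n}$ times the smallest budget imposed before that move.

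\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\delta_j=2^{-j-1}\delta$ and choose blocks with $|I_j|\ge2/\delta_j+2$. Each block will contain exactly one hole $\ell_j$, initially $\max I_j$. Fix a sequence $j(1),j(2),\dots$ in which every positive integer occurs infinitely often.

At stage $k=1,2,\dots$, let $j=j(k)$. Let $\Pb_k$ be the law of the run on the problem defined by the moves made so far. Do the following.
\begin{enumerate}[leftmargin=*]
\item Impose the budget of Lemma~\ref{lem:hide} for time $k$ and $\theta=\delta_j/2$.
\item If $\Pb_k\{\pi_k=\ell_j\}>\delta_j$ and $\ell_j>\min I_j$, replace $\ell_j$ by $\ell_j-1$.
\end{enumerate}
The replacement is a move, because it adds $D_{\ell_j}-D_{\ell_j-1}\le0$ to the ceiling. Each block has finitely many moves. So the construction defines a problem as in Lemma~\ref{lem:family}. Let $\Pb$ be the law of the run on it. By the budgets, $\Pb$ and $\Pb_k$ differ by at most $\delta_{j(k)}/2$ on events determined by $x^1,\dots,x^k$.

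Fix $j$. Suppose that its hole moves at stages $k_1<k_2<\cdots$, from positions $l_1>l_2>\cdots$. Then $\Pb\{\pi_{k_i}=l_i\}>\delta_j/2$ for each $i$. These events are disjoint, since $\pi_k$ is nondecreasing. So there are fewer than $2/\delta_j$ moves, and the final position $\ell_j^\infty$ is larger than $\min I_j$.

Consequently, at all sufficiently late stages $k$ with $j(k)=j$, the hole stays only because $\Pb_k\{\pi_k=\ell_j^\infty\}\le\delta_j$. At these stages $\Pb\{\pi_k=\ell_j^\infty\}\le3\delta_j/2$. By Fatou's lemma, $\Pb\{\pi_\infty=\ell_j^\infty\}\le3\delta_j/2$. By Lemma~\ref{lem:valve}, the probability of a stationary cluster point is at most $\sum_j3\delta_j/2<\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:div}}
Take $I_j=\{3j-2,3j-1,3j\}$. Move $j$ replaces the hole $3j$ by the two holes $3j-2$ and $3j-1$. It adds $D_{3j}-D_{3j-1}-D_{3j-2}\le0$ to the ceiling, and
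\begin{equation}\label{eq:drop}
c_j(t)\le c_{S^{j-1}}(t)-1\qquad\text{for }t\ge T_{3j}.
\end{equation}
Let $\Pb_j$ be the law of the run after $j$ moves, and put $\theta_j=2^{-j-1}\delta$.

For a time $k_j$ chosen below, let $G_j$ be the following event. Some $x^k$ with $k\le k_j$ and $t_k\ge T_{3j}$ lies within $1/4$ of a point $(t,c_{S^{j-1}}(t))$ with $t\ge T_{3j}$. Let $G_0$ be the sure event.

After $j-1$ moves there are finitely many losses, all Lipschitz. So under $\Pb_{j-1}$ there is almost surely a stationary cluster point, and it lies on ramp $\pi_\infty\in S^{j-1}$. On $G_{j-1}$ we have $\pi_\infty\ge3j-3$, and the first hole from there on is $3j$. Hence, by Lemma~\ref{lem:family}, we can choose $k_j$ with
\[
\Pb_{j-1}(G_j)\ge\Pb_{j-1}(G_{j-1})-\theta_j .
\]
Impose the budget of Lemma~\ref{lem:hide} for $k_j$ and $\theta_j$, and then make move $j$. By induction, $G_j$ has probability at least $1-2\sum_{i\le j}\theta_i\ge1-\delta$ under $\Pb_j$ and on the final problem. So on the final problem, with probability at least $1-\delta$, infinitely many $G_j$ occur.

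On this event $\pi_\infty=\infty$. Lemma~\ref{lem:valve} gives $t_k\to\infty$, and so $f(x^k)\to\infty$.

Finally, let $x^k$ be an iterate witnessing $G_j$. If $\|x^k-\hat x^k\|>1/4$, then $\|\nabla F(x^k)\|>\tau/2$. Otherwise $\hat x^k$ is within $1/2$ of $(t,c_{S^{j-1}}(t))$. By \eqref{eq:drop}, and since $c_j$ is $\frac18$-Lipschitz, $\hat x^k$ lies strictly above the graph of $c_j$. By \eqref{eq:sub}, the second coordinate of $\nabla F(x^k)\in\partial f(\hat x^k)$ is at least $w_j-2\ge1$. There are infinitely many such iterates because $T_{3j}\to\infty$.\qed

\section{Proof of results in Section~\ref{sec:restart}}\label{app:restart}

\subsection{Proof of Theorem~\ref{thm:restart}}
Let $V=F-\inf f$. Choose $R$ such that $V(x)\ge2(V(x^1)+1)$ whenever $\|x-x^1\|>R$. By \ref{A1}, the last term of \eqref{eq:descent} is at most $C_R\eta_k^2/\kappa_k$ on the ball $\|x-x^1\|\le R$. Choose $k_0$ with $C_R\sum_{k\ge k_0}\eta_k^2/\kappa_k\le1$.

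Consider the $i$th restart, where $i\ge\max\{R,k_0\}$. Continue \eqref{eq:rule} from it without restarts, until the first exit from that ball. By \eqref{eq:descent}, the stopped process
\[
V(x^k)+C_R\sum_{n\ge k}\eta_n^2/\kappa_n
\]
is a nonnegative supermartingale. It starts at a value of at most $V(x^1)+1$. By the maximal inequality, it exits with conditional probability at most $1/2$. Another restart requires an exit. So the number of restarts is almost surely finite, and the iterates are bounded.

For each $n$, the second claim of Lemma~\ref{lem:descent} applies to \eqref{eq:rule} started from $x^1$ at time $n$. After its last restart, the run coincides with one of these countably many processes. Hence $\sum_k\eta_k\|\nabla F(x^k)\|^2<\infty$ almost surely, and we conclude as in Theorem~\ref{thm:upper}.\qed

\end{document}
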